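# Curvature as an Activation Function for Deep Linear Networks on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep linear networks whose hidden layers live on a complete Riemannian manifold of dimension $n$. When consecutive layers share a base point, the hidden geometry cancels and the network is a single matrix. We determine what happens when the base points may differ. On a flat manifold the network remains affine. On every other manifold it approximates every diffeomorphism of $\mathbb R^n$ on compact sets, without any activation function. Gradient descent can use this nonlinearity. For the squared-geodesic loss on a Euclidean or hyperbolic target, we construct an initialization from which gradient descent on all weights converges linearly to zero loss on every dataset with a given radius and separation. Almost every dataset has positive separation once $n$ is at least three and at least the output dimension, and no width below the output dimension suffices. The depth of this construction is not explicit. On hyperbolic space we also analyze identity weights at random base points. At large depth and small step size, gradient descent converges linearly to zero loss unless two predictions nearly collide, and a margin condition with an optimal constant excludes such collisions.

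## 1 Introduction

Manifold-valued networks place their hidden states on a curved space in the hope that the geometry will help them compute. Their basic layer takes a logarithm, multiplies by a matrix, and exponentiates (Ganea et al., 2018). Two questions follow: what does the curvature add to the functions such layers represent, and can gradient descent make use of it?

The deep linear network isolates these questions, since it has no other source of nonlinearity. Li et al. analyzed it with bias-free layers that use the same base point on both sides of each hidden state. The network then collapses to one matrix, and only the curvature of the target survives. They prove local linear convergence to the best linear fit, with negative curvature acting as a cost on the step size. They leave aside the networks for which the collapse fails, which include those with biases.

This paper treats those networks, and finds that two quantities which are costs in the collapsed model become useful. The second derivative of the exponential map generates every polynomial vector field. The reciprocal of the Rauch factor makes the tangent kernel positive definite.

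**Our Contributions.**

1. A **dichotomy for all complete Riemannian manifolds** (Theorem 3). Deep linear networks are affine if the hidden manifold is flat. If its curvature is nonzero at even one point, they approximate every diffeomorphism on compact sets.
2. A **linear convergence theorem at minimal width** (Theorem 4, Corollary 5). For any non-flat hidden manifold of dimension at least that of the target, one constructed initialization lets gradient descent interpolate all datasets of a given radius and separation. The target is Euclidean or hyperbolic. We assume no whitening, linear realizability or small initial loss.
3. A **convergence-or-collision theorem** (Theorem 7) for identity weights at random base points in hyperbolic space, at large depth. Collisions are excluded by a margin whose constant is **sharp** (Proposition 8).
4. A **depth bound** (Proposition 9). On hyperbolic space, with extra width and a large output scale, depth linear in the sample size suffices for arbitrary labels on distinct inputs.

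Complete proofs are in the supplementary material.

## 2 Related Work

**Non-Euclidean representation learning.** The collapse of bias-free layers is noted by Ganea et al. (2018), Katsman et al. (2023) and the survey of Alvarado (2026). Milanesio et al. (2025) observe that their hyperbolic layers gain expressivity when stacked without activations. The universal approximation theorems of Kratsios and Bilokopytov (2020) and Kratsios and Papon (2021) use a nonlinear activation in a tangent space. Here the metric is the only nonlinearity, and the hidden manifold is arbitrary.

**Approximation by flows.** Lie brackets are a standard route to interpolation and approximation by deep networks (Cuchiero et al., 2020; Agrachev and Sarychev, 2022; Cheng et al., 2025). That affine and quadratic fields generate all polynomial fields is classical (Singer and Sternberg, 1965). The new step in Theorem 3 is to show that every non-flat metric supplies all quadratic fields.

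**Deep linear and residual network optimization.** Arora et al. (2018) prove convergence of Euclidean deep linear networks under a deficiency margin, on which our collision margin is modeled. Bartlett et al. (2018) study identity initialization. For kernel residual networks, Barboni et al. (2022) prove convergence when the initial loss is small relative to the least kernel eigenvalue. They enforce this by lifting or rescaling, and describe the case of large initial loss as open. Theorems 4 and 7 impose no such relation. Proposition 9 uses their rescaling, a form of lazy training (Chizat et al., 2019).

Gassiat and Suciu (2024) prove convergence of gradient flow for elliptic control systems through a Łojasiewicz constant that decays like the reciprocal of the control norm. Estimates of this kind go back to Sussmann (1993). Lemmas 10 and 12 are discrete forms of that argument. Ellipticity necessarily fails when two samples collide, and our theorems must deal with this. Constructed initializations that steer gradient descent appear in Abbe and Sandon (2020), for networks with activations and no fixed width.

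## 3 Preliminaries

**Layerwise Riemannian network.** Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of dimension $n\ge2$, the *width*. Each base point carries an orthonormal frame identifying its tangent space with $\mathbb R^n$. Layer $j$ writes its output to $\mathcal M$ at a base point $p_j$, and layer $j+1$ reads it at $p_j'$. In tangent coordinates a network of depth $N\ge2$ is

$$f_W=W_N\circ\tau_{N-1}\circ W_{N-1}\circ\cdots\circ\tau_1\circ W_1:\mathbb R^{d_0}\to\mathbb R^{d_N},\qquad \tau_j:=\log_{p_j'}\circ\exp_{p_j}.\tag{1}$$

We define $\tau_j(u)$ when the geodesic $\exp_{p_j}(su)$, $0\le s\le1$, avoids the cut locus of $p_j'$. On hyperbolic space this is no restriction. Li et al. study the *tied* case $p_j'=p_j$, in which $\tau_j$ is the identity.

On hyperbolic space we also consider the *Möbius-bias networks* of Ganea et al. (2018). They replace $\tau_j$ by

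$$T_{b_j}(u):=\log_o\exp_x(P_{o\to x}b_j),\qquad x=\exp_ou,$$

where $P$ is parallel transport. In all cases gradient descent updates every weight matrix with one common step size, while base points and biases stay fixed.

**The intrinsic loss.** The target $\mathcal M_N$ is the simply connected space form of dimension $d_N$ and curvature $K\le0$, with distance $d_K$. We identify it with $\mathbb R^{d_N}$ by normal coordinates. For data $(\xi_i,y_i)_{i=1}^m$, put

$$\mathcal L_K(W):=\ell\big(f_W(\xi_1),\dots,f_W(\xi_m)\big),\qquad \ell(u_1,\dots,u_m):=\frac1{2m}\sum_i d_K(u_i,y_i)^2 .$$

In these coordinates the metric dominates the Euclidean one. Hence

$$d_K(u,y)\ge|u-y|,\qquad |\nabla\ell|^2\ge\tfrac2m\,\ell,\tag{2}$$

where the gradient is Euclidean.

**Separation and collision margin.** Suppose $n\ge d_N$. Let $\mathcal Z:=\mathbb R^{n-d_N}\times\mathcal M_N$ carry the product metric, identify it with $\mathbb R^n$, and let $\Pi$ be the projection onto $\mathcal M_N$. Let $z_i\in\mathcal Z$ be $\xi_i$, padded with zeros or truncated to length $n$. Let $\Sigma_i$ be the geodesic segment from $z_i$ to the point obtained by replacing $\Pi z_i$ with $y_i$.

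**Definition 1** (Separated data). *The data are $(R,\delta)$-separated if $|\xi_i|,|y_i|\le R$ for all $i$ and $\operatorname{dist}(\Sigma_i,\Sigma_{i'})\ge\delta$ for all $i\ne i'$.*

When $n=d_0=d_N$, this says that the geodesics joining inputs to their labels stay apart. They may be much longer than $\delta$.

**Definition 2** (Collision margin). *For $n=d_0=d_N$, the data have collision margin $\delta>0$ if*

$$\Big(2\sum_i d_K(\xi_i,y_i)^2\Big)^{1/2}\le\min_{i\ne i'}d_K(y_i,y_{i'})-\delta.\tag{3}$$

A positive margin means that the identity map has smaller loss than every map that merges two inputs.

## 4 Main Results

### 4.1 Flat or Universal

**Theorem 3** (Dichotomy). *If $\mathcal M$ is flat, every network (1) is the restriction of an affine map. If $\mathcal M$ is not flat, then for every smooth diffeomorphism $\Phi$ of $\mathbb R^n$, compact $C\subset\mathbb R^n$, $k\ge0$ and $\varepsilon>0$, some network (1) with $d_0=d_N=n$ is defined near $C$ and satisfies*

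$$\|f_W-\Phi\|_{C^k(C)}<\varepsilon .$$

*The second statement also holds for Möbius-bias networks on hyperbolic space.*

*Proof sketch.* Rescaling a change of base point about the origin produces an Euler step for the quadratic field $\Gamma_v(u,u)$, where $\Gamma$ denotes the Christoffel symbols of a normal chart. Quadratic fields have only two nonzero proper $GL_n$-invariant subspaces. At a suitable point of a non-flat manifold, the Christoffel fields lie in neither. Brackets then produce all polynomial fields.

Applying the theorem to $(\xi,y)\mapsto(\xi,y+f(\xi))$ with $f$ smooth shows that width $n\ge d_0+d_N$ suffices to approximate every continuous function on compact sets.

### 4.2 Linear Convergence at Minimal Width

Approximation does not imply that training succeeds. The next result is our main theorem.

**Theorem 4** (Interpolation by gradient descent). *Let $\mathcal M$ be non-flat, $n\ge d_N$ and $K\le0$. For all $R,\delta>0$ there exist a depth, base points, initial weights, a step size and constants $C,c>0$ with the following property. For every $(R,\delta)$-separated dataset, gradient descent on $\mathcal L_K$ is well defined and satisfies*

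$$\mathcal L_K(W(t))\le Ce^{-ct}\qquad\text{for all }t\ge0.$$

*The same holds for Möbius-bias networks on hyperbolic space.*

*Proof sketch.* We first analyze an ideal residual network whose tangent kernel is short-range and respects the isometries of $\mathcal Z$. A reflection symmetry and a monotonicity argument confine sample $i$ to $\Sigma_i$, at every depth and every iteration. The samples therefore never collide, and the last blocks alone supply enough gradient to reach zero loss. This behavior is stable under $C^2$ perturbation. Theorem 3 lets linear layers reproduce the ideal network, including its dependence on the parameters.

**Corollary 5** (Curvature and width are both needed).

1. *If $n\ge\max(d_N,3)$, almost every dataset is $(R,\delta)$-separated for some $R,\delta>0$. If $n\ge d_0+d_N$, so is every dataset with distinct inputs. On a non-flat $\mathcal M$, Theorem 4 applies to these datasets.*
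2. *If $\mathcal M$ is flat and $m\ge d_0+2$, or if $n<d_N\le m$, then almost no dataset is interpolated by any network (1).*

Thus for $d_N\ge3$ the least width at which almost every dataset can be trained to zero loss is exactly $d_N$.

### 4.3 Identity Initialization on Hyperbolic Space

The initialization in Theorem 4 is constructed. We now analyze a simple one. Let inputs, hidden states and labels lie in the hyperbolic space $\mathbb H^n$ of curvature $K<0$, and compose the *centered layers*

$$h\mapsto\exp_{p_j}(W_j\log_{p_j}h),\qquad W_j(0)=I,\qquad j=1,\dots,N.\tag{4}$$

The points $p_1,p_2,\dots$ are drawn independently from a compactly supported density. The weights start exactly balanced and the network starts as the identity. The derivative of (4) in the direction $I$ is the field $-\log_hp_j$, so the tangent kernel is governed by the following lemma.

**Lemma 6** (Independence of logarithms). *Let $x_1,\dots,x_m\in\mathbb H^n$ be distinct, and let $\lambda_i\in T_{x_i}\mathbb H^n$ be not all zero. Then $\sum_i\langle\lambda_i,\log_{x_i}p\rangle\ne0$ for almost every $p$.*

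*Proof sketch.* Each term contains the reciprocal Rauch factor $r/\sinh r$. Continued to complex $p$, these factors blow up at different places.

In Euclidean space the sum is affine in $p$, and the lemma fails.

**Theorem 7** (Convergence or collision). *Almost surely, the base points have the following property. For all $m,R,\delta$ there are $N_0,\eta_0,c,\rho>0$ such that, for $N\ge N_0$, $0<\eta\le\eta_0$ and all data with $|\xi_i|,|y_i|\le R$, gradient descent on (4) with step size $\eta/N$ satisfies at least one of:*

*(a) at some iteration, two predictions are at distance less than $\delta$;*

*(b) for all $t$, $\ \mathcal L_K(W(t))\le(1-c\eta)^t\mathcal L_K(W(0))$ and $\sum_j\|W_j(t)-I\|_F^2\le\rho^2/N$.*

*If the data have collision margin $\delta$, then (b) holds.*

*Proof sketch.* Suppose the weights have moved a distance $r/\sqrt N$. A final stretch of order $N/(1+r)^2$ layers is still close to the identity. By Lemma 6, it contributes a Łojasiewicz constant of order $1/(1+r)$ in rescaled parameters. This function is not integrable, so the trajectory has bounded length.

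The margin (3) involves neither the kernel nor any comparison constant, and the iteration count in (b) does not depend on the depth.

### 4.4 Sharpness of the Collision Margin

**Proposition 8** (Sharpness). *If the constant $2$ in (3) is replaced by any smaller positive constant, the last assertion of Theorem 7 fails for $m=2$, for every sequence of base points.*

*Proof sketch.* Two nearby inputs can be rotated around each other through a sphere of positions. By a degree argument, one of these positions ends with the predictions in the wrong order. This is the obstruction to continuous motion planning studied by Farber (2003).

### 4.5 Depth Linear in the Sample Size

**Proposition 9** (Linear depth). *Let $n=d_0+d_N$ and $K\le0$. Place $md_N$ centered layers on a hyperbolic space of dimension $n$, initialized as in Section 4.3, between an input matrix initialized at $(I,0)^\top$ and an output matrix initialized at $\alpha(0,I)$. Both outer matrices act at one base point $o$. Fix distinct inputs. Almost surely, for all labels, all sufficiently large $\alpha$ and all sufficiently small step sizes, gradient descent converges linearly to zero loss.*

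*Proof sketch.* By Lemma 6, each layer raises the rank of the Jacobian until it is full. A large $\alpha$ keeps the weights where the rank stays full.

With fixed base points, fitting a set of labels of positive measure requires $Nn^2\ge md_N$ parameters. At fixed width, this depth is therefore optimal up to a constant factor.

## 5 Conclusion

Once base points may differ, a deep linear network is nonlinear exactly when its hidden manifold is curved, and it is then universal. From a suitable initialization, gradient descent turns this into interpolation of separated data at a width equal to the output dimension.

**Scope and limitations.** The initialization in Theorem 4 depends on $R$ and $\delta$ and uses ill-conditioned matrices. We give no explicit bound on the depths or rates in Theorems 3, 4 and 7. For identity initialization without a margin, we do not know whether collisions are avoided for almost all labels. The convergence results concern training loss and targets with $K\le0$.

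## References

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. *J. Dynamical and Control Systems*, 28, 2022.

N. Alvarado. What survives composition? A survey of hyperbolic neural networks, dynamics, and evidence. arXiv:2611.36639, 2026.

S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281, 2018.

R. Barboni, G. Peyré, and F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. *NeurIPS*, 2022. arXiv:2112.05531.

P. Bartlett, D. Helmbold, and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093, 2018.

J. Cheng, Q. Li, T. Lin, and Z. Shen. Interpolation, approximation, and controllability of deep neural networks. *SIAM J. Control and Optimization*, 2025.

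L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Mathematics of Data Science*, 2, 2020.

M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 29, 2003.

W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

O.-E. Ganea, G. Bécigneul, and T. Hofmann. Hyperbolic neural networks. arXiv:1805.09112, 2018.

P. Gassiat and F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.

I. Katsman, E. M. Chen, S. Holalkere, A. Asch, A. Lou, S.-N. Lim, and C. De Sa. Riemannian residual neural networks. arXiv:2310.10013, 2023.

A. Kratsios and E. Bilokopytov. Non-Euclidean universal approximation. arXiv:2006.02341, 2020.

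A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. arXiv:2101.05390, 2021.

Z. Li, T. Iyadomi, L. Jones, S. He, M. Syed, W. Chang, and B. Xiong. The influence of curvature on deep linear networks on Riemannian manifolds. Manuscript.

F. Milanesio et al. Cartan networks: Group theoretical hyperbolic deep learning. arXiv:2505.24353, 2025.

P. Petersen. *Riemannian Geometry*. Springer, 2006.

I. M. Singer and S. Sternberg. The infinite groups of Lie and Cartan, Part I. *J. d'Analyse Mathématique*, 15, 1965.

H. J. Sussmann. A continuation method for nonholonomic path-finding problems. *IEEE Conference on Decision and Control*, 1993.

# Supplementary Material

Appendix A proves the dichotomy. Appendix B develops convergence estimates for compositions of near-identity maps. Appendices C and D apply them to the two initializations.

## A Proof of the Dichotomy

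*Proof of Theorem 3.* If $\mathcal M$ is flat, its exponential maps are local isometries. Each $\tau_j$ is then a local Euclidean isometry on a star-shaped open set, hence affine. Assume from now on that $\mathcal M$ is not flat.

Call a smooth map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ *attainable* if, on each compact subset and for each $k$, it is a $C^k$ limit of networks. Networks compose, by multiplying the two adjacent matrices. Attainable maps are therefore closed under composition and under local smooth limits.

Choose $o\in\mathcal M$ with $\mathrm{Ric}_o\ne0$ if such a point exists. Otherwise choose $o$ with curvature tensor $\mathrm{Rm}_o\ne0$. Let $g$ and $\Gamma$ be the metric and Christoffel symbols in normal coordinates at $o$.

**Step 1: Affine maps.** For small $v,u$, let $G_v(u)$ be the time-one position, in these coordinates, of the geodesic with initial position $v$ and velocity $u$. It is a network in $u$, namely $\log_o\exp_p(D\exp_o(v)u)$ with $p=\exp_ov$. It is jointly smooth, and the geodesic equation gives

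$$G_v(u)=v+u-\tfrac12\Gamma_v(u,u)+O(|u|^3).\tag{5}$$

Thus $\varepsilon^{-1}G_{\varepsilon b}(\varepsilon u)\to u+b$ locally smoothly, and all affine maps are attainable.

**Step 2: A Lie algebra.** Let $\mathfrak g$ be the set of smooth vector fields $X$ on $\mathbb R^n$ such that, on every ball, there are attainable maps

$$F_s=\mathrm{id}+sX+o(s)\qquad(s\to0,\text{ of either sign}),$$

with the error measured in every $C^k$. Composition shows that $\mathfrak g$ is a vector space. It contains the affine fields and is invariant under linear conjugation.

For $X\in\mathfrak g$, the $j$-fold composition of $F_{s/j}$ converges to the flow $e^{sX}$ on compact subsets of its domain. This is the convergence of a consistent one-step scheme, and the same statement for the induced maps on $k$-jets gives convergence in $C^k$. Hence $X\in\mathfrak g$ if and only if its flow is attainable. It follows that $\mathfrak g$ is closed under local smooth limits. It is also closed under brackets, because the commutator of $e^{sX}$ and $e^{sY}$ is $\mathrm{id}\pm s^2[X,Y]+O(s^3)$, with the sign set by the order.

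By (5),
$$s^{-1}\big(G_v(su)-v\big)=u-\tfrac s2\Gamma_v(u,u)+O(s^2).$$
So the field $u\mapsto\Gamma_v(u,u)$ lies in $\mathfrak g$ for every small $v$.

**Step 3: All quadratic fields.** As a $GL_n$-module, the space of homogeneous quadratic fields is the direct sum of two non-isomorphic irreducible modules (Fulton and Harris, 1991, §15.3). One consists of the divergence-free fields. The other consists of the fields $l(u)u$ with $l$ linear. It suffices to show that the submodule $\mathcal Q$ of quadratic fields in $\mathfrak g$ is contained in neither.

In normal coordinates, $\Gamma_{sv}(u,u)/s\to\frac23\mathrm{Rm}_o(v,u)u$ as $s\to0$. This limit lies in $\mathcal Q$, is nonzero for some $v$, and is orthogonal to $u$. It is therefore not of the form $l(u)u$.

Next,
$$\operatorname{div}_u\Gamma_v(u,u)=D(\log\det g)(v)[u].$$
Suppose that all fields in $\mathcal Q$ are divergence-free. Then $\det g\equiv1$ near $0$. The expansion $\det g(v)=1-\frac13\mathrm{Ric}_o(v,v)+O(|v|^3)$ gives $\mathrm{Ric}_o=0$, so $\mathcal M$ is Ricci-flat by the choice of $o$.

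Along a unit-speed geodesic $\gamma(r)$ from $o$, the shape operator $U$ of the distance spheres satisfies (Petersen, 2006)

$$U'+U^2+\mathrm{Rm}(\cdot,\dot\gamma)\dot\gamma=0,\qquad \operatorname{tr}U=\partial_r\log\big(r^{n-1}\sqrt{\det g}\big)=\frac{n-1}r .$$

Taking traces gives $\operatorname{tr}U^2=(n-1)/r^2$. This is equality in Cauchy–Schwarz, so $U=I/r$ and $\mathrm{Rm}(\cdot,\dot\gamma)\dot\gamma=0$. Letting $r\to0$ in every direction gives $\mathrm{Rm}_o=0$, a contradiction.

**Step 4: All polynomial fields.** Let $x,y$ be two coordinates. Then

$$[x^2\partial_y,xy\,\partial_x]+2[x^2\partial_x,xy\,\partial_y]=x^3\partial_x,\qquad[x^2\partial_x,x^k\partial_x]=(k-2)x^{k+1}\partial_x .$$

So $x^k\partial_x\in\mathfrak g$ for all $k$. Its linear conjugates are the fields $l(u)^kv$ with $l(v)=1$, and these span the homogeneous fields of degree $k$. Polynomials are locally smoothly dense, so $\mathfrak g$ contains every smooth field.

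**Step 5: Diffeomorphisms.** After composing with an affine map, assume $\Phi(0)=0$ and $D\Phi(0)=I$. The maps $\Phi_s(u)=\Phi(su)/s$, with $\Phi_0=\mathrm{id}$, form a smooth path of diffeomorphisms. They are the flow of the time-dependent field $X_s=(\partial_s\Phi_s)\circ\Phi_s^{-1}$. Freezing $X_s$ on short time intervals approximates $\Phi$ in $C^k(C)$ by a composition of attainable flows.

**Step 6: Möbius biases.** Scale the curvature to $-1$. Let $b_\parallel,b_\perp$ be the components of $b$ along and across $u$. The transverse singular value of $D\exp_o(u)$ is $\sinh|u|/|u|$, so

$$Y_b(u):=\partial_sT_{sb}(u)\big|_{s=0}=b_\parallel+\frac{|u|}{\sinh|u|}b_\perp=b-\tfrac16\big(|u|^2b-\langle b,u\rangle u\big)+O(|u|^4).$$

Again $\varepsilon^{-1}T_{\varepsilon b}(\varepsilon u)\to u+b$, so $\mathfrak g$ is a closed Lie algebra as in Step 2. It contains $Y_b$, and hence the limit of $\varepsilon^{-2}(Y_b(\varepsilon u)-b)$. Thus it contains $|u|^2b-\langle b,u\rangle u$. For $b\ne0$ this field is nonzero, is orthogonal to $u$, and has divergence $(1-n)\langle b,u\rangle\not\equiv0$. It lies in neither submodule of Step 3, and Steps 4–5 apply. ∎

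## B Stacks of Near-Identity Blocks

The first lemma is a discrete version of Proposition 2.2 of Gassiat and Suciu (2024).

**Lemma 10** (Descent with a decaying slope). *Let $\mathcal L\ge0$ be $C^2$ on the ball of radius $\rho+1$ about $w_0$ in a Hilbert space, with $\|\nabla\mathcal L\|,\|\nabla^2\mathcal L\|\le L$ there. Let $s$ be positive and nonincreasing, with $\int_0^\rho s>4\sqrt{\mathcal L(w_0)}$. Run gradient descent with step size $\eta\le1/L$. Suppose that every iterate with $t<T$ and $\|w_t-w_0\|\le\rho$ satisfies*

$$\|\nabla\mathcal L(w_t)\|\ge s(\|w_t-w_0\|)\sqrt{\mathcal L(w_t)}.$$

*Then for all $t\le T$ we have $\|w_t-w_0\|<\rho$ and $\mathcal L(w_t)\le(1-\eta s(\rho)^2/2)^t\mathcal L(w_0)$.*

*Proof.* Let $\Lambda_t$ be the length of the path up to time $t$, write $\mathcal L_t=\mathcal L(w_t)$, and assume inductively that $\Lambda_t<\rho$. The next step has length at most $1$, so $\mathcal L_{t+1}\le\mathcal L_t-\frac\eta2\|\nabla\mathcal L(w_t)\|^2$. This gives the contraction. If $\mathcal L_t=0$, the iteration has stopped. Otherwise

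$$\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\frac{\eta\|\nabla\mathcal L(w_t)\|^2}{4\sqrt{\mathcal L_t}}\ge\frac14s(\Lambda_t)(\Lambda_{t+1}-\Lambda_t)\ge\frac14\int_{\Lambda_t}^{\Lambda_{t+1}}s .$$

Summing gives $\int_0^{\Lambda_{t+1}}s\le4\sqrt{\mathcal L_0}$, so $\Lambda_{t+1}<\rho$. ∎

Let $\mathcal H$ be a Hilbert space. A *block* is a smooth map $B:\mathbb R^n\times\mathcal H\to\mathbb R^n$ with $B(u,0)=u$ that has two further properties for $\|\theta\|\le1$. Its derivatives up to order four are bounded for bounded $u$, and

$$|B(u,\theta)|\le|u|+c_B\|\theta\|(1+|u|).\tag{6}$$

Its *generator* is $V(u):=\partial_\theta B(u,0)$. A *stack* is a sequence of blocks $B_1,B_2,\dots$ for which these bounds are uniform.

For inputs $z_1,\dots,z_m$ and parameters $w=(w_1,\dots,w_q)\in\mathcal H^q$, define

$$\theta_j=w_j/\sqrt q,\qquad h_0^i=z_i,\qquad h_j^i=B_j(h^i_{j-1},\theta_j),\qquad F_q(w)=(h_q^1,\dots,h_q^m).$$

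For a configuration $\mathbf x\in(\mathbb R^n)^m$, let $V_j(\mathbf x):\mathcal H\to(\mathbb R^n)^m$ collect the generator at its $m$ points. The stack has *kernel* $\Theta$ if

$$\frac1q\sum_{j\le q}V_j(\mathbf x)V_j(\mathbf x)^*\to\Theta(\mathbf x)$$

uniformly on compact sets. In the rest of this appendix $m$ is fixed, inputs and labels range over a fixed bounded set, and all constants are uniform over that set.

**Lemma 11** (Bounds uniform in depth). *Fix a stack and $\rho>0$. There is a constant $C$ such that, for all large $q$ and $\|w\|\le\rho$, all hidden states and their first two derivatives in $w$ are bounded by $C$.*

*Suppose also that all blocks equal $B$. Let $\hat B$ be a block whose generator satisfies $\|\hat V-V\|_{C^2(\mathbb R^n)}\le\varepsilon$, where $0<\varepsilon\le1/C$. Then $\|\hat F_q-F_q\|_{C^2(\|w\|\le\rho)}\le C\varepsilon$ for all $q\ge q_0(\hat B,\varepsilon)$. The constant $C$ does not depend on $\hat B$.*

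*Proof.* Fix a sample and a unit direction $\dot w$, and let dots denote derivatives along $w+s\dot w$. Put $a_j=\|\theta_j\|+\|\dot\theta_j\|$. By Cauchy–Schwarz,

$$\sum_ja_j\le\rho+1,\qquad\sum_ja_j^2\le(\rho+1)^2/q .$$

Thus (6) bounds $h_j$. Differentiation gives

$$\dot h_j=\partial_uB_j\,\dot h_{j-1}+\partial_\theta B_j\,\dot\theta_j,$$

$$\ddot h_j=\partial_uB_j\,\ddot h_{j-1}+\partial_u^2B_j[\dot h_{j-1},\dot h_{j-1}]+2\partial_u\partial_\theta B_j[\dot h_{j-1},\dot\theta_j]+\partial_\theta^2B_j[\dot\theta_j,\dot\theta_j].$$

Here $\partial_uB_j=I+O(a_j)$ and $\partial_u^2B_j=O(a_j)$. The discrete Gronwall inequality bounds $\dot h_j$, and then $\ddot h_j$. Polarization bounds the full second derivative.

For the comparison, apply Taylor's formula in $\theta_j$. Up to an error $O(a_j^2)$, block $j$ increments the triple $(h,\dot h,\ddot h)$ by

$$\big(V\theta_j,\ \ DV[\dot h]\theta_j+V\dot\theta_j,\ \ DV[\ddot h]\theta_j+D^2V[\dot h,\dot h]\theta_j+2DV[\dot h]\dot\theta_j\big).$$

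The same holds for $\hat B$. Let $\Delta_j$ be the distance between the two triples after block $j$. As long as $\Delta_{j-1}\le1$,

$$\Delta_j\le(1+C'a_j)\Delta_{j-1}+C'\varepsilon a_j+C_{\hat B}a_j^2,$$

where $C'$ does not depend on $\hat B$. Gronwall gives $\Delta_j\le C''(\varepsilon+C_{\hat B}/q)$. For small $\varepsilon$ and large $q$, this closes the induction and proves the claim. ∎

**Lemma 12** (The last blocks). *Let a stack have a kernel that is positive definite on a compact set $\mathcal C$. There is $c_0>0$ such that, for every $\rho$ and all $q\ge q_0(\rho)$,*

$$\|w\|\le\rho,\ \ F_q(w)\in\mathcal C\quad\Longrightarrow\quad\|DF_q(w)^*\lambda\|\ge\frac{c_0\,|\lambda|}{1+\|w\|}\quad\text{for all }\lambda .$$

*Proof.* Let $\mu>0$ be the least eigenvalue of $\Theta$ on $\mathcal C$, and write $\mathbf h_j=(h_j^i)_i$. The constants $c_1,c_2$ below depend only on bounds for the blocks within distance $2$ of $\mathcal C$. In particular they do not depend on $\rho$.

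Fix a small $\varepsilon>0$ and put $k=\lfloor\varepsilon^2q/(1+\|w\|)^2\rfloor$. Then

$$\sum_{j>q-k}\|\theta_j\|\le\sqrt{k/q}\,\|w\|\le\varepsilon .$$

The hidden states are bounded and $\|\theta_j\|\le\rho/\sqrt q$. So for large $q$ each block moves the configuration by at most $1$. If $|\mathbf h_j-\mathbf h_q|\le1$, it follows that $\mathbf h_{j-1}$ is within $2$ of $\mathcal C$, and hence $|\mathbf h_j-\mathbf h_{j-1}|\le c_1\|\theta_j\|$. Backward induction gives $|\mathbf h_j-\mathbf h_q|\le c_1\varepsilon\le1$ for all $j\ge q-k$. By the chain rule,

$$\|\partial\mathbf h_q/\partial\theta_j-V_j(\mathbf h_q)\|\le c_2\varepsilon\qquad(j>q-k).$$

For large $q$ we have $k/q\ge\varepsilon^2/(2(1+\|w\|)^2)$. Subtracting two partial sums in the definition of the kernel gives $\sum_{j>q-k}V_jV_j^*=k\Theta+o(q)$ uniformly on $\mathcal C$. This matrix is at least $(k\mu/2)I$ once $q\ge q_0(\rho)$. Hence

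$$\|DF_q(w)^*\lambda\|\ge\sqrt{k/q}\,\big(\sqrt{\mu/2}-c_2\varepsilon\big)|\lambda| .$$

Choose $\varepsilon$ with $c_2\varepsilon\le\frac12\sqrt{\mu/2}$. ∎

**Proposition 13** (Convergence inside $\mathcal C$). *Under the hypotheses of Lemma 12 there are $\rho,\eta_0,c,q_0>0$ with the following property. Let $q\ge q_0$ and $\eta\le\eta_0$, and run gradient descent on $\mathcal L=\ell\circ\Pi F_q$ from $w(0)=0$, where $\Pi$ acts on each sample. If $F_q(w(t))\in\mathcal C$ for all $t<T$, then*

$$\|w(t)\|<\rho,\qquad\mathcal L(w(t))\le(1-c\eta)^t\mathcal L(0)\qquad\text{for all }t\le T.$$

*Proof.* By (2) and Lemma 12, the slope condition of Lemma 10 holds with $s(r)=c_0\sqrt{2/m}/(1+r)$. The integral of $s$ diverges and $c_0$ does not depend on $\rho$. We can therefore choose $\rho$ with $\int_0^\rho s>4\sqrt{\mathcal L(0)}$ for all the data considered. Lemma 11 at radius $\rho+1$ supplies a constant $L$ independent of $q$, and Lemma 10 applies. ∎

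## C Proof of Linear Convergence at Minimal Width

*Proof of Theorem 4.* The segments $\Sigma_i$ lie in the ball of radius $2R$ in $\mathcal Z$. Separation therefore bounds $m$, and all constants can be chosen uniformly over separated datasets. In Steps 1 and 2, distances, inner products $\langle\cdot,\cdot\rangle$, exponentials and parallel transport refer to $\mathcal Z$.

**Step 1: An ideal block.** Let $\Omega$ be the unit tangent bundle of $\mathcal Z$ over the closed ball of radius $2R+1$, with Liouville measure. Let $\chi\ge0$ be smooth, equal to $1$ near $0$, and zero beyond $\sigma<\min(1,\delta/2)$. For $\omega=(p,e)\in\Omega$ and $\theta\in\mathcal H:=L^2(\Omega)$, set

$$Y_\omega(x)=\chi(d(x,p))P_{p\to x}e,\qquad V(x)\theta=\int_\Omega\theta(\omega)Y_\omega(x)\,d\omega,\qquad B(x,\theta)=\exp_x(V(x)\theta).$$

By compactness we may take $\sigma$ so small that, for all $(p,e)\in\Omega$:

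- (i) if $x,x'$ are within $\sigma$ of $p$, the transports of a unit vector along $x\to p\to x'$ and along $x\to x'$ have positive inner product;
- (ii) the Euclidean dot product $Y_\omega(x)\cdot e$, taken in coordinates, is nonnegative for all $x$.

The map $B$ is a block, and it fixes every point outside a compact set. Repeating it gives a stack with kernel $VV^*$.

Let $\mathcal C$ be the set of configurations in the closed ball of radius $2R$ whose points are at least $\delta$ apart. No $Y_\omega$ is nonzero at two points of such a configuration. At each single point, the values $Y_\omega(x)$ span the tangent space. The kernel is thus block diagonal and positive definite on $\mathcal C$, so Proposition 13 applies.

**Step 2: The samples decouple.** Parametrize $\Sigma_i$ by a complete unit-speed geodesic $\gamma_i$ in the $\mathcal M_N$ direction, with $\gamma_i(0)=z_i$ and $\Pi\gamma_i(D_i)=y_i$. Let $\iota_i$ be the isometry of $\mathcal Z$ that fixes $\gamma_i$ pointwise and negates its normal vectors. It is the product of a point reflection of $\mathbb R^{n-d_N}$ and the reflection of $\mathcal M_N$ in a geodesic through $y_i$. It therefore preserves the loss of sample $i$.

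For $r\in[0,D_i]$, define $k_{i,r}\in\mathcal H$ by

$$k_{i,r}(\omega)=\langle Y_\omega(\gamma_i(r)),\dot\gamma_i(r)\rangle .$$

Let $\mathcal H_i$ be the convex cone generated by these functions. Different cones have disjoint supports, so they are orthogonal. For $\theta\in\mathcal H_i$, the field $V\theta$ has three properties.

- It vanishes at distance greater than $2\sigma$ from $\Sigma_i$, and so near every other segment.
- It is $\iota_i$-invariant. Indeed, $\iota_i$ preserves $k_{i,r}$ and the measure, and it maps $Y_\omega$ to $Y_{\iota_i\omega}$. In particular, $V\theta$ is tangent to $\gamma_i$.
- Along $\gamma_i$ it is a nonnegative multiple of $\dot\gamma_i$. Indeed, for $\theta=k_{i,r}$, integrate over the unit vectors $e$ at each $p$. The component at $\gamma_i(r')$ becomes an integral of nonnegative multiples of $\langle P_{\gamma_i(r)\to p}\dot\gamma_i(r),P_{\gamma_i(r')\to p}\dot\gamma_i(r')\rangle$, which is positive by (i).

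For a parameter $w^i\in\mathcal H_i^q$, the trajectory of $z_i$ is consequently $\gamma_i(r_j)$, where

$$r_0=0,\qquad r_j=r_{j-1}+v_j(r_{j-1}),\qquad v_j\ge0 .$$

We claim that, for large $q$ and small $\eta$, every iterate of gradient descent has the form

$$w=\sum_iw^i,\qquad w^i\in\mathcal H_i^q,\qquad r_q\le D_i\ \text{ under }w^i.\tag{7}$$

This holds at $w=0$. Suppose it holds up to the current iteration. The sequence $r_j$ is nondecreasing, so it stays in $[0,D_i]$. The fields of the other components vanish near $\Sigma_i$, so $\gamma_i(r_j)$ is also the trajectory of $z_i$ under $w$. Hence $F_q(w)\in\mathcal C$. By Proposition 13, the current and next iterates have norm less than $\rho$. In particular $|v_j'|\le C\rho/\sqrt q<1$.

Regard the $i$-th term of the loss as a function of the displacement $V(h^i_{j-1})\theta_j$ made by block $j$. Near its current value this function is $\iota_i$-invariant. Its gradient is therefore $\lambda_j\dot\gamma_i(r_{j-1})$, and differentiating along $\gamma_i$ gives

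$$\lambda_j=\frac{r_q-D_i}m\prod_{l>j}\big(1+v_l'(r_{l-1})\big)\le0 .$$

The gradient of this term in $\theta_j$ is $\lambda_jk_{i,r_{j-1}}$. So the update adds an element of $\mathcal H_i^q$ to $w^i$.

By Lemma 11, this element has norm at most $C\eta(D_i-r_q)$. By orthogonality, the old and new $w^i$ both have norm less than $\rho$. A second use of Lemma 11 shows that $r_q$ changes by at most $C'\eta(D_i-r_q)$. For $\eta\le1/C'$, this proves (7) at the next iteration.

The ideal predictions thus remain in $\mathcal C$ forever. For all $t$,

$$\|w(t)\|<\rho,\qquad\mathcal L(w(t))\le(1-c\eta)^t\mathcal L(0),\qquad\|D(\Pi F_q)(w(t))^*\lambda\|\ge s_0|\lambda|,\tag{8}$$

where $s_0=c_0/(1+\rho)$. None of these constants depends on $q$.

**Step 3: Stability.** Let $\mathcal E$ be any Euclidean space of extra parameters. Regard $\Pi F_q$ as a function on $\mathcal H^q\oplus\mathcal E$ that ignores $\mathcal E$. Let $\tilde F$ satisfy

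$$\|\tilde F-\Pi F_q\|_{C^2(\|w\|\le\rho+3)}\le\varepsilon\le1.\tag{9}$$

Fix $\eta$ small enough for Step 2, and for Lemma 10 applied to every such $\ell\circ\tilde F$. We show that if $\varepsilon$ is small, independently of $q$, $\mathcal E$ and the data, then gradient descent $\tilde w(t)$ on $\ell\circ\tilde F$ from $0$ has loss at most $Ce^{-ct}$.

By (8) and Lemma 11, there is $r\in(0,1]$ such that the least singular value of $D(\Pi F_q)$ is at least $s_0/2$ within $2r$ of every $w(t)$. For small $\varepsilon$, that of $D\tilde F$ is at least $s_0/4$ there. By (2), $\ell\circ\tilde F$ satisfies the slope condition there with the constant $s=\frac{s_0}4\sqrt{2/m}$.

Use (8) to choose $T$ with $4\sqrt{\mathcal L(w(T))}\le sr/2$. The two iterations satisfy

$$\|\tilde w(t+1)-w(t+1)\|\le2\|\tilde w(t)-w(t)\|+C\varepsilon .$$

For small $\varepsilon$ they stay within $r$ of each other up to time $T$, and $4\sqrt{\ell(\tilde F(\tilde w(T)))}<sr$. Lemma 10, started at $\tilde w(T)$ with radius $r$, gives the claim.

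It remains to realize (9) by a network.

**Step 4: Finitely many flows.** Partition $\Omega$ into cells $\Omega_1,\dots,\Omega_M$ of positive measure and small diameter. Pick $\omega_a=(p_a,e^a)\in\Omega_a$ and a small $\varepsilon'>0$. Define

$$X_a=|\Omega_a|^{1/2}(Y_{\omega_a}+\varepsilon'e^a),\qquad s_a(\theta)=|\Omega_a|^{-1/2}\int_{\Omega_a}\theta ,$$

where $e^a$ is regarded as a constant field in coordinates. The functionals $s_a$ are orthonormal.

Let $\hat B(\cdot,\theta)$ be the composition of the flows $e^{s_a(\theta)X_a}$. This is a block. Its generator tends to $V$ in $C^2(\mathbb R^n)$ as the diameters and $\varepsilon'$ tend to zero. By Lemma 11, we can fix $\hat B$, and then a large $q$, so that $\Pi\hat F_q$ satisfies (9) with $\varepsilon/2$.

Each $X_a$ is bounded, and by (ii) $X_a\cdot e^a$ is bounded below by a positive constant. Every orbit therefore crosses the hyperplane $(e^a)^\perp\simeq\mathbb R^{n-1}$ exactly once, and transversally. So $\Psi_a(z,s):=e^{sX_a}(z)$ is a diffeomorphism of $\mathbb R^n$. With $e_1,\dots,e_n$ the standard basis,

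$$e^{sX_a}=\Psi_a\circ(u\mapsto u+se_n)\circ\Psi_a^{-1}.$$

Thus $\hat F_q$ is a finite composition of fixed diffeomorphisms and the translations by $s_a(w_j)e_n/\sqrt q$.

**Step 5: Linear layers.** Fix $o\in\mathcal M$ and $r_*>0$ with $2r_*$ below the injectivity radius at $o$. For small $\beta$ and large $\alpha$, put

$$J(u)=r_*e_1+\beta u,\qquad A=\operatorname{diag}(1,\dots,1,1/\alpha),\qquad\zeta=\frac{\beta}{r_*\alpha\sqrt q}.$$

Replace each of the $Mq$ translations by $J^{-1}\circ W''W'\circ J$, where

$$W'=A+\zeta\vartheta',\qquad W''=A^{-1}+\zeta\vartheta''.$$

As $\alpha\to\infty$, the product $W''W'$ tends to $I+\frac\beta{r_*\sqrt q}e_ne_n^\top\vartheta'$. So the replacement tends to

$$u\mapsto u+\frac1{\sqrt q}\Big(\vartheta'_{n1}+\frac\beta{r_*}e_n^\top\vartheta'u\Big)e_n,\tag{10}$$

locally smoothly in $(u,\vartheta',\vartheta'')$. As $\beta\to0$, (10) tends to the required translation, with $\vartheta'_{n1}$ in the role of $s_a(w_j)$.

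We make three choices, in this order. Each can be made to change the composite map by arbitrarily little in $C^2$, uniformly over $|\xi|\le R$ and parameters of norm at most $\rho+3$.

1. Use (10) in place of the translations, with $\beta$ small.
2. Replace the diffeomorphisms $J\circ\Psi_a^{-1}$ and $\Psi_a\circ J^{-1}$ by networks, using Theorem 3 on large compact sets. Absorb the linear maps $\xi\mapsto z$ and $\Pi$ into the first and last matrices.
3. Use the pairs $W',W''$ in place of their limits. Write every other weight matrix as $W(0)+\zeta\vartheta$, and take $\alpha$ large. Since $\zeta\to0$, the dependence on these other parameters vanishes in $C^2$.

We keep $W'$ and $W''$ as separate layers, joined to each other and to their neighbors by tied base points at $o$, or by zero biases. The vectors at these three junctions are close to $r_*e_1$. They lie within the injectivity radius, so the junctions act as the identity. The result is a network of the form (1), or a Möbius-bias network.

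Identify the $Mq$ entries $\vartheta'_{n1}$ with the orthonormal coordinates $s_a(w_j)$, and let $\mathcal E$ hold all remaining entries. The predictions of the network define a map $\tilde F$ on $\mathcal H^q\oplus\mathcal E$ that satisfies (9). This map factors through an orthogonal projection. Gradient descent on $\ell\circ\tilde F$ from $0$ with step size $\eta$ is therefore exactly gradient descent on all weight matrices with step size $\eta\zeta^2$. No choice depended on the dataset beyond $R$ and $\delta$, and Step 3 completes the proof. ∎

*Proof of Corollary 5.* (1) The first $n-d_N$ coordinates are constant along each $\Sigma_i$. If $n\ge d_0+d_N$, they distinguish distinct inputs. If $n>d_N$, they distinguish the inputs of almost every dataset.

Now let $n=d_N\ge3$ and $i\ne i'$. Almost everywhere, $z_i\ne z_{i'}$ and $z_i\notin\Sigma_{i'}$. Then $\Sigma_i$ meets $\Sigma_{i'}$ only if $y_i$ lies on a ray from $z_i$ through $\Sigma_{i'}$. These rays sweep out a set of dimension at most two, which is null. Disjoint compact segments are at positive distance, which proves (1).

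(2) Affine maps fit a linear space of labels of dimension at most $(d_0+1)d_N<md_N$. If $n<d_N$, all predictions lie in the range of $W_N$, a proper subspace, whereas $m\ge d_N$ generic labels span $\mathbb R^{d_N}$. ∎

## D Proofs for Identity Initialization

Throughout this appendix, the hidden curvature is scaled to $-1$.

### D.1 Independence of Logarithms

*Proof of Lemma 6.* The sum is real analytic in $p$, so it suffices to show that it is not identically zero. Use the hyperboloid model with Minkowski form $\langle\cdot,\cdot\rangle$. With $r=d(x,p)$ we have $\log_xp=\frac r{\sinh r}(p-x\cosh r)$. The sum is therefore

$$\sum_i\langle\lambda_i,p\rangle\,\varphi\big(\cosh d(x_i,p)\big),\qquad\varphi(z):=\int_0^\infty\frac{ds}{z+\cosh s},\tag{11}$$

since $\varphi(\cosh r)=r/\sinh r$. The function $\varphi$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$ and tends to $+\infty$ as $z\downarrow-1$.

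Say $\lambda_1\ne0$. Choose a point $p(0)$, different from every $x_i$, with $\langle\lambda_1,p(0)\rangle\ne0$. Choose a unit-speed geodesic $p(t)$ through it that misses every $x_i$, and on which the nearest points $p(t_i)$ to the $x_i$ are distinct. A generic direction works, because in the Klein model centered at $p(0)$, nearest-point projection onto a diameter is Euclidean orthogonal projection. The hyperbolic Pythagorean theorem gives

$$\cosh d(x_i,p(t))=c_i\cosh(t-t_i),\qquad c_i>1 .$$

Suppose (11) vanishes identically. Continue it analytically along $t=t_1+\mathrm i\psi$ for $0\le\psi<\psi_1$, where $\psi_1:=\arccos(-1/c_1)\in(\pi/2,\pi)$.

For $i\ne1$, the argument of $\varphi$ has imaginary part $c_i\sinh(t_1-t_i)\sin\psi$, which is nonzero on $(0,\psi_1]$. These terms stay bounded. For $i=1$, the argument is $c_1\cos\psi$, which decreases to $-1$. The coefficient of this term tends to

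$$\langle\lambda_1,p(t_1)\rangle\cos\psi_1+\mathrm i\,\langle\lambda_1,\dot p(t_1)\rangle\sin\psi_1 .$$

This is nonzero, because $p(0)$ is a linear combination of $p(t_1)$ and $\dot p(t_1)$. So exactly one term is unbounded, a contradiction. ∎

### D.2 Convergence or Collision

*Proof of Theorem 7.* **Step 1: The layers form a stack.** Write (4) in normal coordinates at the origin $o$, with $W_j=I+\theta_j$ and frames transported from $o$. The base points lie within some distance $R_0>0$ of $o$, so the derivative bounds are uniform in $j$. Only (6) needs proof.

Let $\phi(v)=d(o,\exp_pv)$, $r=|v|$ and $x=\exp_pv$. Let $\psi$ be the angle at $x$ in the triangle $o,p,x$. The radial derivative of $\phi$ has size at most $1$, and its transverse derivative has size $\sin\psi\,\sinh r/r$. The law of sines gives $\sin\psi\sinh r\le\sinh R_0$. Hence

$$\frac{\sin\psi\,\sinh r}r\le\frac{\min(\sinh r,\sinh R_0)}r\le\frac{\sinh R_0}{R_0}.$$

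So $\phi$ is Lipschitz, uniformly in $p$. If $x$ has coordinates $u$, then $|u|=\phi(v)$, $|B(u,\theta)|=\phi(v+\theta v)$ and $|v|\le|u|+R_0$. This gives (6).

**Step 2: The kernel.** Let $V_p$ be the generator of the layer centered at $p$. By the uniform strong law of large numbers, almost surely the stack has kernel $\Theta=\mathbb E_p[V_pV_p^*]$ for every $m$. The generator in the direction $\theta=I$ is the field $-\log_xp$. By Lemma 6, $\Theta$ is positive definite at every configuration of distinct points.

**Step 3: Convergence.** Let $\mathcal C$ consist of the configurations in the closed ball of radius $R+2R\sqrt m$ whose points are at least $\delta$ apart. Apply Proposition 13 with $q=N$. A step of size $\eta$ in $w$ is a step of size $\eta/N$ in the weights, and $\|w\|^2=N\sum_j\|W_j-I\|_F^2$.

The initial loss is at most $2R^2$, so predictions with no larger loss lie in the stated ball. If (a) never occurs, induction on $T$ keeps the predictions in $\mathcal C$ and gives (b).

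Finally, assume (3). Any predictions $\hat y_i$ whose loss is at most the initial loss satisfy

$$d_K(\hat y_i,\hat y_{i'})\ge d_K(y_i,y_{i'})-\Big(2\sum_ld_K(\hat y_l,y_l)^2\Big)^{1/2}\ge\delta .$$

The same induction excludes (a). ∎

### D.3 Sharpness

*Proof of Proposition 8.* In normal coordinates, take labels $y_\pm=\pm e_1$ and inputs $\xi_\pm=\pm\varepsilon e$, where $e\in S^{n-1}$. Then

$$\sum_\pm d_K(\xi_\pm,y_\pm)^2\le2(1+\varepsilon)^2,\qquad d_K(y_+,y_-)=2 .$$

If the constant in (3) is below $2$, all these datasets satisfy the modified condition for some small $\varepsilon,\delta>0$.

Suppose (b) holds for all of them. Take $N>\max(N_0,\rho^2)$, and choose $t$ so that the loss at time $t$ is below $1/2$ for every $e$. The matrices $W_j(t)$ depend continuously on $e$ and satisfy $\|W_j(t)-I\|_F<1$. So the weights $I+s(W_j(t)-I)$, $0\le s\le1$, define injective networks.

Let $u_\pm(e)$ be the predictions at time $t$. These networks give a homotopy from the identity of $S^{n-1}$ to the map

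$$e\mapsto\frac{u_+-u_-}{|u_+-u_-|}.$$

This map has degree one, so it takes the value $-e_1$. For the corresponding dataset, (2) gives

$$\mathcal L_K\ge\tfrac14\big(|u_+-e_1|^2+|u_-+e_1|^2\big)\ge\tfrac18|u_+-u_--2e_1|^2\ge\tfrac12,$$

a contradiction. ∎

### D.4 Linear Depth

*Proof of Proposition 9.* At initialization, every hidden configuration equals $\mathbf z=((\xi_i,0))_i$. The derivative of the projected final configuration with respect to the $j$-th centered layer is $\Pi V_{p_j}(\mathbf z)$.

Suppose the ranges of the first $j-1$ such maps do not span $\mathbb R^{md_N}$, and choose $\lambda\ne0$ orthogonal to them. By Lemma 6 and independence, $V_{p_j}(\mathbf z)^*\Pi^*\lambda\ne0$ almost surely. So the span grows with each layer, and after $md_N$ layers it is the whole space.

Let $\vartheta$ be the displacement of all the weights, and let $\mathbf h(\vartheta)$ be the final hidden configuration. The predictions are $\alpha G_\alpha(\vartheta)$, where

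$$G_\alpha(\vartheta)=(\Pi+\vartheta_{\rm out}/\alpha)\,\mathbf h(\vartheta).$$

These maps vanish at $0$, so the initial loss does not depend on $\alpha$. They are also bounded in $C^2$ near $0$, uniformly in $\alpha\ge1$. Hence there are $r,s_0>0$, independent of $\alpha$, such that $\|DG_\alpha(\vartheta)^*\lambda\|\ge s_0|\lambda|$ whenever $\|\vartheta\|\le r$.

By (2), the slope condition holds on this ball with $s=\alpha s_0\sqrt{2/m}$. Once $sr>4\sqrt{\mathcal L_K(W(0))}$, Lemma 10 gives linear convergence to zero loss for every sufficiently small step size. ∎
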